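# Diffusion Indexes with a Non-Vanishing LASSO Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse principal components (SPC) are an alternative to principal components (PC) for building diffusion indexes. Their consistency theory lets the LASSO penalty vanish. We ask what the penalty does if it stays. We consider standardized data, strong factors, sub-Gaussian errors and $n/T^2\to0$, and we assume no sparsity.

The LASSO turns out to approximate inverse-variance weighting. Suppose there is one factor, and the errors are cross-sectionally uncorrelated and account for at least a share $1/\kappa$ of each variance. The worst-case variance of PC relative to generalized least squares (GLS) then grows like $\kappa/4$. For up to $k$ sparse indexes with the best penalties, it lies between $\log\kappa/(3k)$ and $1+(1+\log\kappa)/(3k)$. With any fixed number of factors, a slowly decreasing penalty and sufficiently many indexes give the precision of weighted PC up to an arbitrarily small margin. With cross-sectionally uncorrelated errors, forecast shocks independent of the panel, and $n/T\to0$, the gains carry over to the usual OLS forecast.

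Keywords: Forecasting, Factor Models, Sparse Principal Components, LASSO, Efficiency

JEL classifications: C38, C53.

## 1. Introduction

Diffusion index forecasts summarize a large panel by a few principal components (Stock and Watson, 2002). Noisy series can make these components worse (Boivin and Ng, 2006). In response, Kristensen (2014) extracts the indexes one at a time with a LASSO penalty on the loadings, using the algorithm of Shen and Huang (2008). He proves consistency when the penalty is asymptotically negligible and views it as a finite sample correction. In his simulations, which have homoskedastic errors, SPC and PC are mostly about equally precise. On standardized macroeconomic data the sparse indexes often forecast better.

Later theory has concentrated on sparsity of the true loadings. Uematsu and Yamagata (2023) exploit it to estimate weak factors. Wei and Zhang (2023) observe that re-estimating the factors from sparsified loadings leaves their limit distribution unchanged. The closest work to ours is Pelger and Xiong (2022), who do not assume sparsity. They note that large loadings indicate a high signal-to-noise ratio, keep a fixed number of the largest PC loadings, and bound the correlation of the result with the true factors. They also point out that a comparable theory is missing for SPC.

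A separate literature improves on the PC variance of Bai (2003) by weighting the series with estimated error variances (Breitung and Tenhofen, 2011; Choi, 2012; Bai and Li, 2016). Barigozzi, Fresoli, and Ruiz (2026) compare these estimators. Weights need not estimate the loadings in order to recover the factor space (Fan and Liao, 2022), and they need not be optimal in order to beat least squares (Bryan, Zhou, and Li, 2024).

This paper asks whether the LASSO can improve a diffusion index to first order when there is nothing to select. It can, because of standardization. A series with unit variance and loading $\lambda$ has error variance $1-\lambda^2$, so its efficient weight is $\lambda/(1-\lambda^2)$. For positive $\lambda$ this function is convex, as is soft thresholding, whereas the PC weight is linear.

We first derive the precision of sequential SPC at non-vanishing penalties. For one factor and uncorrelated errors, we then determine the worst-case variance ratio of optimally tuned SPC up to an additive constant. For several factors, we show that indexes beyond the true number can supply the weights of weighted PC. That sparse deflation fails to remove a component completely is a known defect (Mackey, 2008), and here it is the source of the gain. To our knowledge these results are new. We do not claim to improve on GLS. The finding is that an unweighted criterion approaches it without estimating any error variance.

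Section 2 describes the estimators, Section 3 gives the results, and Section 4 concludes. Proofs are in the appendix.

## 2. Diffusion index forecasting

We observe $n$ series over $T$ periods, generated by $r$ factors:

$$X_t=\Lambda F_t+e_t,\qquad y_{t+h}=\beta'F_t+\varepsilon_{t+h}. \tag{1}$$

The rows of $\Lambda$ are $\lambda_i'$, and the matrices $X$, $F$, $e$ have one row per period. Indexes are computed from $Z$, which is $X$ with each column centered and scaled to have mean square one. Since $Z$ does not depend on the units of the series, we normalize $\operatorname{var}(x_{it})=1$ and $\operatorname{var}(F_t)=I_r$. Hence $\operatorname{var}(e_{it})=1-|\lambda_i|^2$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. For an array with $n$ rows, $|\cdot|_n=n^{-1/2}|\cdot|$, and $|\cdot|_T$ is defined likewise. Inside $|\cdot|_n$ or a matrix product with $n$ rows, a function of $\lambda$ stands for the array of its values at $\lambda_1,\dots,\lambda_n$. Soft thresholding is $s_c(x)=\operatorname{sgn}(x)(|x|-c)_+$, applied entrywise.

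Let $\hat\Sigma_F$ be the sample covariance matrix of $F_t$. Let $G$ be the centered factor matrix multiplied by $\hat\Sigma_F^{-1/2}$, so that $G'G/T=I_r$. If $\hat P$ projects on a constant and the estimated indexes, we measure precision by

$$L=nT^{-1}G'(I_T-\hat P)G. \tag{2}$$

The trace $R^2$ used by Kristensen (2014), computed for $G$, equals $1-\operatorname{tr}(L)/(nr)$.

### 2.1. The classical and weighted approaches

Let $\mu$ be the limiting distribution of the loadings and $\Sigma_e=\operatorname{var}(e_t)$. Define

$$w^*(\lambda)=\frac{\lambda}{1-|\lambda|^2},\qquad \Sigma_\Lambda=\int\lambda\lambda'\,d\mu,\qquad J=\int w^*(\lambda)\lambda'\,d\mu,$$

and let $W^*$ have rows $w^*(\lambda_i)'$. The familiar variances of PC and of inverse-variance weighted PC are

$$V^{\rm PC}=\Sigma_\Lambda^{-1}\frac{\Lambda'\Sigma_e\Lambda}{n}\Sigma_\Lambda^{-1},\qquad V^{\rm W}=J^{-1}\frac{W^{*\prime}\Sigma_eW^*}{n}J^{-1}.$$

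When $\Sigma_e$ is diagonal, $V^{\rm W}$ converges to the GLS variance $J^{-1}$.

### 2.2. The LASSO approach

**Definition 1.** *SPC with thresholds $c_1,\dots,c_k\in[0,1]$. Put $Z_1=Z$. For $j=1,\dots,k$, let $(\hat f_j,\hat w_j)$ minimize*

$$(nT)^{-1}|Z_j-fw'|^2+2c_jn^{-1}\sum_{i=1}^n|w_i|\quad\text{subject to } |f|_T=1,$$

*and put $Z_{j+1}=Z_j-\hat f_j\hat w_j'$. The indexes are $\hat f_1,\dots,\hat f_k$, and the gain of step $j$ is $\hat Q_j=|\hat w_j|_n^2$.*

Concentrating out $w$, as in Journée et al. (2010), gives $\hat Q_j=\max_{|f|_T=1}|s_{c_j}(Z_j'f/T)|_n^2$. When $\hat Q_j>0$, the solution satisfies

$$\hat w_j=s_{c_j}(Z_j'\hat f_j/T),\qquad \ell_j\hat f_j=Z_j\hat w_j/n\quad\text{for some }\ell_j>0. \tag{3}$$

These are the two steps of Kristensen's Algorithm 1, with tuning parameter $c_j\sqrt T$. His formal definition normalizes the loadings instead of the factor, which rescales the penalty. We use the normalization of the algorithm, in which a negligible penalty means $c_j\to0$. We also let the penalty differ between steps, a possibility he mentions. Zero thresholds give PC.

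The estimator will be described by a recursion on loading vectors. Given $\theta=(a_j,c_j)_{j\le k}$ with unit vectors $a_j\in\mathbb R^r$, define

$$\rho_1(\lambda)=\lambda,\qquad w_j(\lambda)=s_{c_j}\big(a_j'\rho_j(\lambda)\big),\qquad \rho_{j+1}(\lambda)=\rho_j(\lambda)-w_j(\lambda)a_j. \tag{4}$$

Thus step $j$ projects the remaining loading vector onto the slab $\{x:|a_j'x|\le c_j\}$. Write $w_\theta=(w_1,\dots,w_k)'$, let $W_\theta$ have rows $w_\theta(\lambda_i)'$, and put

$$A(\theta)=\int w_\theta(\lambda)\lambda'\,d\mu,\qquad B(\theta)=W_\theta'\Sigma_eW_\theta/n.$$

## 3. Asymptotic properties

The first two assumptions are maintained throughout. The third is used only where stated.

**Assumption 1.** *Factors and loadings*

a. *$r$ is fixed, $T^{-1}\sum_tF_t=O_p(T^{-1/2})$, and $T^{-1}\sum_tF_tF_t'=I_r+O_p(T^{-1/2})$.*

b. *The loadings are non-random, and $|\lambda_i|\le\bar\lambda=(1-1/\kappa)^{1/2}$ for a fixed $\kappa>1$.*

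c. *Their empirical distribution converges weakly to $\mu$, and $\Sigma_\Lambda$ is positive definite.*

**Assumption 2.** *Errors and sample size*

a. *$\operatorname{vec}(e)=\Xi\eta$, where $\Xi$ is non-random and $\|\Xi\|\le K$ for a constant $K$. The entries of $\eta$ are independent of each other and of $F$, with mean zero, variance one, and $\mathbb E\exp(\eta_l^2/K^2)\le2$.*

b. *$\mathbb E[e_te_t']=\Sigma_e$ for all $t$, with diagonal entries $1-|\lambda_i|^2$.*

c. *$n,T\to\infty$ and $n/T^2\to0$.*

**Assumption 3.** *$\Sigma_e$ is diagonal.*

Assumption 2 allows serial and cross-sectional correlation, and its rate condition is that of Bai (2003). We require neither zero loadings nor distinct eigenvalues.

**Theorem 1.** *Let $k$ and the thresholds be arbitrary, possibly data-dependent. Suppose $P(\min_{j\le k}\hat Q_j\ge q)\to1$ for some fixed $q>0$. Then there are random unit vectors $\hat a_j$ such that, with (4) evaluated at $\hat\theta=(\hat a_j,c_j)_{j\le k}$:*

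a. *$\max_j|\hat f_j-G\hat a_j|_T\xrightarrow{p}0$ and $\max_j|\hat w_j-w_j|_n=O_p(T^{-1/2}+n^{-1})$.*

b. *There are matrices $\hat A=A(\hat\theta)+o_p(1)$ and $\hat B=B(\hat\theta)+o_p(1)$ such that, with probability tending to one, for all $x\in\mathbb R^r$,*

$$x'Lx=\min_{b\in\mathbb R^k}\big\{n|x-\hat A'b|^2+b'\hat Bb\big\}. \tag{5}$$

*In particular, $L=(A'B^{-1}A)^{-1}+o_p(1)$ at $\hat\theta$ whenever the smallest eigenvalues of $A'A$ and $B$ are bounded away from zero.*

A fixed penalty makes the loadings inconsistent, but each index still estimates a linear combination of the factors. The bias in the loadings affects precision through the span of the functions $w_j$. The next result gives two cases in which nothing is gained.

**Theorem 2.** *We have $L=V^{\rm PC}+o_p(1)$ in each of the following cases:*

a. *$k=r$ and $\max_jc_j\xrightarrow{p}0$.*

b. *The indexes are the first $k$ principal components for a fixed $k>r$, Assumption 3 holds, $n/T\to0$, and the largest and $k$th largest error variances differ by $o(1)$.*

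### 3.1. One factor

Let $r=1$. Call a schedule $c=(c_1,\dots,c_m)$ with $c_1>\dots>c_m\ge0$ *regular* if $s_{c_1},\dots,s_{c_m}$ are linearly independent in $L^2(\mu)$. This excludes redundant thresholds. Define $V(c)$ by

$$\frac1{V(c)}=\max_{w\in\operatorname{span}(s_{c_1},\dots,s_{c_m})}\int\big[2\lambda w(\lambda)-(1-\lambda^2)w(\lambda)^2\big]\,d\mu. \tag{6}$$

Then $V(0)$ is the PC variance, and $JV(c)$ is the ratio to the GLS variance.

**Theorem 3.** *Let $r=1$ and let Assumption 3 hold.*

a. *For every fixed regular schedule, $L\xrightarrow{p}V(c)$.*

b. *Unless $|\lambda|$ takes only one non-zero value under $\mu$, we have $V(c)<V(0)$ for every sufficiently small single threshold $c>0$.*

c. *Let $\mu$ range over all distributions allowed by Assumption 1, and let $c$ range over regular schedules with at most $k$ thresholds. For all $\kappa>1$ and $k\ge1$,*

$$\sup_\mu JV(0)=\frac{(1+\kappa)^2}{4\kappa},\qquad \frac{\log\kappa}{3k}\ \le\ \sup_\mu\inf_cJV(c)\ \le\ 1+\frac{1+\log\kappa}{3k}.$$

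The value for PC is the classical Kantorovich constant. One well-chosen threshold replaces linear growth in $\kappa$ by logarithmic growth, and the constant $1/3$ is exact. If the factor explains at most 95% of each series, the worst-case ratio is 5.51 for PC. It is below 2.34 for one sparse index and below 1.34 for four.

Shrinkage alone can produce the gain. Suppose a tenth of the loadings equal $0.95$ and the rest equal $0.3$. Then $V(0)=2.81$, $V(0.25)=1.07$ and $J^{-1}=0.99$. The threshold $0.25$ lies below every loading, so in the limit it discards no series. Refitting without the penalty, as in Kristensen's Post-SPC, would return PC and lose the whole gain.

The thresholds can be chosen from the data. By Theorem 1a, the empirical distribution of the absolute PC loadings is consistent for that of $|\lambda|$. Also, $V(c)$ is continuous in $\mu$ at a regular schedule. Minimizing the plug-in value over a finite list of regular schedules therefore selects a best one with probability tending to one.

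### 3.2. Several factors

With several factors, the efficient weight involves the length of $\lambda$, while each step of (4) thresholds a single direction. The directions are chosen by the criterion and are not under our control. Lowering the penalty slowly deals with both difficulties.

**Definition 2.** *SPC with a decreasing penalty. Fix $\tau,q\in(0,1)$. Put $z_m=(1+\tau)^{-m}$, and let $N$ be the first $m$ with $z_m\le\tau$. For $m=1,\dots,N$:*

1. *Compute a step of Definition 1 on the current residuals, with threshold $z_m$.*
2. *If its gain is at least $q$, keep the index, update the residuals, and repeat step 1. Otherwise discard it and move to the next $m$.*

The gains sum to at most one, so at most $1/q$ indexes are kept. The procedure does not take the number of factors as an input.

**Theorem 4.** *There are constants $C,\tau_0>0$, depending only on $\kappa$, $K$ and the smallest eigenvalue of $\Sigma_\Lambda$, and numbers $q_0(\tau,r)>0$, with the following property. For fixed $\tau\le\tau_0$ and $q\le q_0(\tau,r)$, the indexes of Definition 2 satisfy*

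$$P\big(L\preceq V^{\rm W}+C\sqrt\tau\,I_r\big)\to1.$$

When the threshold falls slowly, a loading vector is only projected onto slabs that barely exclude it. It therefore moves almost straight towards the origin, whichever directions are chosen. The accumulated steps then soft-threshold the *length* of $\lambda$, and $w^*$ is a mixture of such functions.

### 3.3. Forecasting and the number of factors

**Assumption 4.** *Forecasting equation. The value $y_{t+h}$ is observed for $t=1,\dots,T$. The vector of shocks $\varepsilon$ is independent of $(F,e)$, has mean zero, and has a covariance matrix with bounded operator norm.*

Regressing $y_{t+h}$ by OLS on a constant and the indexes gives an affine forecasting rule $u_0+u'X_t$. On an independent draw from the model, its mean squared distance from the infeasible forecast $\beta'F_t$ is

$$\mathcal E=u_0^2+|\Lambda'u-\beta|^2+u'\Sigma_eu.$$

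We take $n/T\to0$, the case in which factor estimation error dominates coefficient estimation error (Bai and Ng, 2006).

**Theorem 5.** *Let Assumptions 3 and 4 hold and let $n/T\to0$. If $k$ is bounded and $L=O_p(1)$, with $k$ and the thresholds depending on $X$ only, then*

$$n\mathcal E=\beta'L\beta+o_p(1).$$

*The minimum of $n\mathcal E$ over all affine rules converges to $\beta'J^{-1}\beta$.*

The usual second step thus finds the right combination of the indexes by itself. With Definition 2, its value of $n\mathcal E$ is asymptotically within $C\sqrt\tau|\beta|^2$ of that of the best rule based on known parameters. Under the conditions of Theorem 2b, adding principal components achieves nothing of the kind.

The number of useful indexes is consequently different from the number of factors. Kristensen (2014) leaves open whether standard criteria for $r$ apply to SPC. At a fixed penalty they can fail completely.

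**Theorem 6.** *Let $r\ge2$ and use one fixed threshold $c>0$ at every step. Suppose the support of $\mu$ contains a shell $\{c\le|\lambda|\le c'\}$ with $c'>c$. For every fixed $k_{\max}$ there is $q>0$ such that $P(\min_{j\le k_{\max}}\hat Q_j\ge q)\to1$. Moreover, for any $p_{nT}\to0$, the criterion*

$$\log\big(|Z_{k+1}|^2/(nT)\big)+kp_{nT}$$

*is minimized over $k\le k_{\max}$ at $k_{\max}$, with probability tending to one.*

This covers the $IC_p$ criteria of Bai and Ng (2002) when they are computed from the SPC residuals. By Theorem 1, all the extra indexes estimate combinations of the same $r$ factors. They keep appearing because finitely many slabs never intersect in a ball.

## 4. Concluding remarks

On standardized data, a LASSO penalty that does not vanish changes the first-order precision of diffusion indexes. In the exact one-factor model, the best penalty reduces the worst-case loss from linear to logarithmic in $\kappa$. With several factors, repeated extraction under a decreasing penalty recovers the weights of weighted PC to any accuracy.

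The results have limits. Theorem 1 holds for any solutions of (3), but the efficiency theorems concern the global minimizers in Definition 1, which the alternating algorithm is not guaranteed to find. Our bound on the number of indexes in Theorem 4 is large, and we have not determined the optimal number for $r\ge2$. Finally, we make no claim about penalties chosen by BIC, or about how much of the reported empirical gain is due to this mechanism.

## Appendix: Proofs

We first establish auxiliary results, labelled **(T#)**, and then prove the theorems. Let $M$ project orthogonally off a constant and the columns of $F$. Let $\hat D=\operatorname{diag}(\hat d_i)$ contain the sample standard deviations, and let $\underline e_i$ be column $i$ of $e$. Put

$$\Lambda_j=Z_j'G/T,\qquad \Delta=T^{-1/2}+n^{-1}.$$

The letter $C$ denotes constants that may change from line to line.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Thm. 1.1). For $\eta$ as in Assumption 2, any non-random matrix $H$ and any $x>0$,

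$$P(|\eta'H\eta-\mathbb E\eta'H\eta|>x)\le2\exp\big(-C^{-1}\min\{x^2/|H|^2,\ x/\|H\|\}\big),$$

where $C$ depends only on $K$.

**(T1)** *Let $M_0$ be $I_T$ or $M$. For non-random $u$ with $|u|\le1$,*

$$P\big(\big||M_0eu|_T^2-u'\Sigma_eu\big|>x+C/T\ \big|\ F\big)\le2\exp\big(-T\min\{x,x^2\}/C\big). \tag{A.1}$$

*Moreover, $\|e\|^2=O_p(n+T)$. If $n/T\to0$, then $\|T^{-1}e'M_0e-\Sigma_e\|\xrightarrow{p}0$.*

*Proof.* Given $F$, we have $|M_0eu|_T^2=\eta'H\eta$, where $\|H\|\le K^2/T$ and $H$ has rank at most $T$. Hence $|H|^2\le K^4/T$. The mean differs from $u'\Sigma_eu$ by at most $(r+1)K^2/T$. This proves (A.1).

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^n$ points. A union bound with $x$ a large multiple of $1+n/T$ gives the second claim, since $\|\Sigma_e\|\le K^2$. A union bound with fixed $x$ gives the third. □

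**(T2)** *We have $\max_i|\hat d_i-1|\xrightarrow{p}0$. Both $|(\hat d_i-1)_{i\le n}|_n$ and $|\Lambda_1-\Lambda|_n$ are $O_p(T^{-1/2})$.*

*Proof.* Put $\gamma_i=\hat\Sigma_F^{1/2}\lambda_i+G'\underline e_i/T$. Row $i$ of $\Lambda_1$ is $\gamma_i'/\hat d_i$, and $\hat d_i^2=|\gamma_i|^2+|M\underline e_i|_T^2$.

Given $F$, the coordinates of $G'\underline e_i/T$ are sub-Gaussian with scale $CT^{-1/2}$, and $|M\underline e_i|_T^2-(1-|\lambda_i|^2)$ obeys (A.1). Both quantities thus have second moments $O(1/T)$. Their maxima over $i$ are $o_p(1)$, because $\log n=o(T)$. The claims follow since $\hat\Sigma_F=I_r+O_p(T^{-1/2})$. □

**(T3)** *In (4), $|\rho_j|^2-|\rho_{j+1}|^2=w_j^2+2c_j|w_j|$, and $w_j\ne0$ implies $|\rho_{j+1}|\ge c_j$. For bounded $k$, the functions $\rho_j$ and $w_j$ are bounded by one and Lipschitz in $(\lambda,\theta)$.*

*Proof.* The identity follows from $xs_c(x)=s_c(x)^2+c|s_c(x)|$. If $w_j\ne0$, then $|a_j'\rho_{j+1}|=c_j$. The remaining claims follow by induction. □

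Weak convergence is uniform over bounded equi-Lipschitz families. We may therefore replace cross-sectional averages of Lipschitz expressions in these functions by $\mu$-integrals, uniformly in $\theta$. We do so without further comment.

**(T4)** *We always have $\sum_j\hat Q_j\le1$. Under the conditions of Theorem 1, part a of that theorem holds, and $\max_{j\le k+1}|\Lambda_j-\rho_j|_n=O_p(\Delta)$.*

*Proof.* By (3), step $j$ lowers the mean square of column $i$ by $\hat w_{ij}^2+2c_j|\hat w_{ij}|$. Hence $\sum_j\hat Q_j\le1$. Also, the entries of $\hat w_j$ and the norms of the rows of $\Lambda_j$ are bounded by one.

Work on the event that all gains are at least $q$, so that $k\le1/q$. From (3),

$$\ell_j=(nT)^{-1}\hat f_j'Z_j\hat w_j\ge\hat Q_j,\qquad Z_{j+1}=Z_j\Big(I_n-\frac{\hat w_j\hat w_j'}{n\ell_j}\Big). \tag{A.2}$$

The matrix in parentheses has operator norm at most one. Put $\delta=\|MZ\|/\sqrt{nT}$, so that $\|MZ_j\|\le\delta\sqrt{nT}$ for all $j$. Since $MZ=Me\hat D^{-1}$, (T1) and (T2) give $\delta^2=O_p(n^{-1}+T^{-1})$.

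The index $\hat f_j$ is centered, so $\hat f_j=G\alpha_j+M\hat f_j$ with $\alpha_j=G'\hat f_j/T$. By (3) and (A.2),

$$|M\hat f_j|_T\le\delta|\hat w_j|_n/\ell_j\le\delta/\sqrt q.$$

Thus $1-|\alpha_j|^2\le\delta^2/q$. For $\delta^2<q$, define $\hat a_j=\alpha_j/|\alpha_j|$. Then $|\hat a_j-\alpha_j|\le\delta^2/q$, which proves the claim about $\hat f_j$.

Next,

$$Z_j'\hat f_j/T=\Lambda_j\alpha_j+(MZ_j)'M\hat f_j/T,\qquad \Lambda_{j+1}=\Lambda_j-\hat w_j\alpha_j'.$$

The last term in the first equation has $|\cdot|_n$-norm at most $\delta^2/\sqrt q\le\delta^2/q$. Write $\epsilon_j=|\Lambda_j-\rho_j|_n$. As $s_c$ is 1-Lipschitz,

$$|\hat w_j-w_j|_n\le\epsilon_j+2\delta^2/q,\qquad \epsilon_{j+1}\le2\epsilon_j+3\delta^2/q.$$

Since $\epsilon_1=O_p(T^{-1/2})$ and $k\le1/q$, the result follows. □

**(T5)** *Under the conditions of Theorem 1, with $k=0$ allowed, uniformly in $j\le k+1$ and $c\in[0,1]$,*

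$$\max_{|f|_T=1}|s_c(Z_j'f/T)|_n^2\ \ge\ \max_{|a|=1}\int s_c(a'\rho_j)^2\,d\mu-o_p(1).$$

*Proof.* Take $f=Ga$, for which $Z_j'f/T=\Lambda_ja$, and apply (T4). □

**(T6)** *Under the conditions of Theorem 1, put $\hat W=(\hat w_1,\dots,\hat w_k)$ and $\hat B=(nT)^{-1}\hat W'Z'MZ\hat W$. Then $\hat B=B(\hat\theta)+o_p(1)$.*

*Proof.* For each $k\le1/q$, take a deterministic $1/T$-net of the compact set of values of $\theta$, with polynomially many points in $T$. Let $\theta^0$ be the net point closest to $\hat\theta$. By (T2)–(T4), $|\hat D^{-1}\hat W-W_{\theta^0}|_n=O_p(\Delta)$. Hence, by (T1) and Assumption 2c,

$$(nT)^{-1/2}|MZ\hat W-MeW_{\theta^0}|=O_p\big(\sqrt{1+n/T}\,\Delta\big)=o_p(1).$$

Apply (A.1) to $u=(w_j\pm w_l)/(2\sqrt n)$ for all $j,l$ and all net points. A union bound and polarization give $(nT)^{-1}W_\theta'e'MeW_\theta=B(\theta)+o_p(1)$ uniformly on the nets. Finally, $B$ is bounded and Lipschitz in $\theta$. □

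For the remaining results put $g(u)=u/(1-u^2)$. Taylor's formula gives, for $0\le u\le\bar\lambda$,

$$g(u)=u+\int_0^{\bar\lambda}g''(z)(u-z)_+\,dz,\qquad g''(z)=\frac{2z(3+z^2)}{(1-z^2)^3}. \tag{A.3}$$

**(T7)** *There are a measure $\pi$ on $[0,\bar\lambda]$ with mass $\Pi\le1+(1+\log\kappa)/3$, and a function $\chi$, such that for $0\le u\le\bar\lambda$,*

$$\int\chi(z)(u-z)_+\,d\pi(z)=g(u),\qquad \int\chi(z)^2(u-z)_+^2\,d\pi(z)=g(u)^2.$$

*Proof.* Taylor's formula applied to $g^2$ gives

$$g(u)^2=u^2+\int_0^{\bar\lambda}\varphi(z)(u-z)_+^2\,dz,\qquad \varphi(z)=\tfrac12(g^2)'''(z)=\frac{12z(2+5z^2+z^4)}{(1-z^2)^5}.$$

Let $\pi$ have a unit atom at zero and density $(g'')^2/\varphi$ on $(0,\bar\lambda]$. Let $\chi(0)=1$ and $\chi=\varphi/g''$ elsewhere. Both identities follow. Substituting $v=z^2$,

$$\Pi-1=\int_0^{\bar\lambda^2}\frac{(3+v)^2\,dv}{6(1-v)(2+5v+v^2)}=\int_0^{\bar\lambda^2}\Big[\frac1{3(1-v)}+\frac{5+v}{6(2+5v+v^2)}\Big]dv.$$

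The first term integrates to $\frac13\log\kappa$. The second is at most $1/(6v+2)$, whose integral over $[0,1]$ is $\frac16\log4<\frac13$. □

**(T8)** *If $w$ is affine on an interval $I\subset[0,1]$, then $\int_I[2w(u)-2(1-u)w(u)^2]\,du\le3/2$.*

*Proof.* Write $1-u=m+dv$ with $v\in[-1,1]$ and $0<d\le m$, and write $w=a+bv$. The integral equals

$$4da-4d\big(ma^2+\tfrac23dab+\tfrac13mb^2\big)\le4da-4d^2\big(\tfrac23a^2+\tfrac13(a+b)^2\big)\le4da-\tfrac83(da)^2\le\tfrac32.\qquad\square$$

**(T9)** *Run (4) with arbitrary directions and with the thresholds $z_1,\dots,z_N$ of Definition 2 in that order, each used any number of times. Let $\rho^{(m)}$ be the remaining loading after level $m$. Put $\Gamma_z(\lambda)=(|\lambda|-z)_+\lambda/|\lambda|$, with $\Gamma_z(0)=0$. If $|\rho^{(m)}(\lambda)|\le(1+\tau)z_m$ for all $m$, then for all $m$,*

$$|\lambda-\rho^{(m)}(\lambda)-\Gamma_{z_m}(\lambda)|\le5\sqrt\tau.$$

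*Proof.* We use the path-length bound for projections on convex sets containing a common ball, a standard device (see Bauschke and Borwein, 1996). During level $m$ we have $|\rho_j|\le(1+\tau)z_{m-1}=(1+\tau)^2z_m$, where $z_0=1$. By (T3),

$$|\rho_j-\rho_{j+1}|=|w_j|\le\frac{|\rho_j|^2-|\rho_{j+1}|^2}{2z_m}\le(1+\tau)^2(|\rho_j|-|\rho_{j+1}|).$$

Assume $\lambda\neq0$, and put $\rho=\rho^{(m)}(\lambda)$, $u=|\lambda|$ and $v=|\rho|\le u$. Summing gives $|\lambda-\rho|\le(1+\tau)^2(u-v)$. Therefore

$$|\rho-v\lambda/u|^2=\frac vu\big[|\lambda-\rho|^2-(u-v)^2\big]\le(1+\tau)^4-1\le15\tau.$$

By (T3), either $\lambda$ has not been moved or $v\ge z_m$. Together with the hypothesis, this gives $0\le v-\min(u,z_m)\le\tau$. Since $\lambda-\Gamma_{z_m}(\lambda)=\min(u,z_m)\lambda/u$, the error is at most $\sqrt{15\tau}+\tau\le5\sqrt\tau$. □

**Proof of Theorem 1.** Part a is in (T4). For part b, (3) gives

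$$Z\hat w_j/n=\ell_j\hat f_j+\sum_{l<j}\hat f_l\,\hat w_l'\hat w_j/n.$$

This system is triangular with $\ell_j>0$, so the indexes span the same space as $Z\hat W$. Hence $x'Lx=\min_bn|Gx-Z\hat Wb/n|_T^2$. The two terms of $Z=G\Lambda_1'+MZ$ are orthogonal. This gives (5), with $\hat B$ from (T6) and $\hat A=\hat W'\Lambda_1/n$. By (T2) and (T4), $\hat A=A(\hat\theta)+o_p(1)$.

When $\hat B$ is invertible, (5) reads $L=(n^{-1}I_r+\hat A'\hat B^{-1}\hat A)^{-1}$, which yields the last claim. □

**Proof of Theorem 2.** *Part a.* For $j\le r$, some unit vector $a$ is orthogonal to $\hat a_1,\dots,\hat a_{j-1}$, and then $a'\rho_j=a'\lambda$. By (T5) and induction, each gain is at least the smallest eigenvalue of $\Sigma_\Lambda$ minus $o_p(1)$. So Theorem 1 applies for some $q>0$.

The entries of $Z_{j+1}'\hat f_j/T$ are at most $c_j$ in absolute value. By (A.2), $|Z_l'\hat f_j/T|_n\le c_j$ for $l>j$, and (3) then gives $|\hat f_j'\hat f_l/T|\le c_j/\sqrt q$. Thus $U=(\hat a_1,\dots,\hat a_r)$ satisfies $U'U=I_r+o_p(1)$, and $w_{\hat\theta}(\lambda)=U'\lambda+o_p(1)$ uniformly in $\lambda$.

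It follows that $\hat V=\hat A^{-1}\hat B(\hat A')^{-1}=V^{\rm PC}+o_p(1)$. By (5), $L=\hat V(I_r+\hat V/n)^{-1}$, which proves the claim.

*Part b.* Let $S=Z'MZ/T$ have eigenvalues $\sigma_1\ge\sigma_2\ge\dots$. By (T1) and (T2), $\|S-\Sigma_e\|\xrightarrow{p}0$. Hence $\sigma_1-\sigma_k=o_p(1)$ and $\sigma_k\ge1/\kappa-o_p(1)$.

For $r<j\le k$, let $\omega$ be the $j$th eigenvalue of $Z'Z/T=\Lambda_1\Lambda_1'+S$, with unit eigenvector $v$. Interlacing gives $\sigma_k\le\omega\le\sigma_1$. With $p=\Lambda_1'v$,

$$\Lambda_1p=(\omega I_n-S)v,\qquad v'(\sigma_1I_n-S)v=\sigma_1-\omega+|p|^2.$$

Since $0\preceq\sigma_1I_n-S\preceq\sigma_1I_n$,

$$|\Lambda_1p|\le(\sigma_1-\omega)+\sqrt{\sigma_1(\sigma_1-\omega+|p|^2)}\le o_p(1)+O_p(1)|p|.$$

The left side is at least $\sqrt n|p|/C$ with probability tending to one, so $n|p|^2\xrightarrow{p}0$. Principal components are orthogonal, and the $j$th one, $Zv/\sqrt\omega$, lowers $L$ by $npp'/\omega=o_p(1)$. Part a completes the proof. □

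**Proof of Theorem 3.** *Part a.* After changing signs we may take every $a_j=1$. Then $w_1=s_{c_1}$, and $w_j=s_{c_j}-s_{c_{j-1}}$ for $j>1$. These functions are linearly independent in $L^2(\mu)$. By (T5) and induction, the gains are bounded away from zero with probability tending to one.

Moreover, $A\ne0$, and $B$ converges to the positive definite matrix $B_\infty=\int(1-\lambda^2)w_\theta w_\theta'\,d\mu$. Theorem 1 gives

$$1/L\xrightarrow{p}A'B_\infty^{-1}A=\max_b(2b'A-b'B_\infty b),$$

which is (6). The integrand in (6) is even, so from now on we regard $\mu$ as the distribution of $u=|\lambda|$.

*Part b.* For one threshold,

$$V(c)=\frac{\int(1-u^2)(u-c)_+^2\,d\mu}{\big(\int u(u-c)_+\,d\mu\big)^2}.$$

With $m_l=\int u^l\,d\mu$, the right derivative of $\log V$ at zero is

$$-\frac{2(m_1-m_3)}{m_2-m_4}+\frac{2m_1}{m_2}=-\frac{2(m_1m_4-m_2m_3)}{m_2(m_2-m_4)}.$$

It is negative under the stated condition, because

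$$2(m_1m_4-m_2m_3)=\iint uv(u+v)(u-v)^2\,d\mu(u)\,d\mu(v).$$

*Part c, PC.* We have $JV(0)=\mathbb E[Y]\,\mathbb E[1/Y]$, where $Y=1-u^2$ and $u$ has the distribution proportional to $u^2\,d\mu$. Since $1/\kappa\le Y\le1$, we have $Y+1/(\kappa Y)\le1+1/\kappa$. Taking expectations and using the arithmetic–geometric mean inequality gives the bound. It is approached when $Y$ has equal masses at $1/\kappa$ and near $1$.

*Part c, upper bound.* We use Maurey's sampling argument (Pisier, 1981). Draw $c_1,\dots,c_k$ independently from the distribution $\pi/\Pi$ of (T7), and put

$$R=1+\frac{\Pi-1}k,\qquad w(u)=\frac{\Pi}{kR}\sum_{j=1}^k\chi(c_j)(u-c_j)_+.$$

Each variable $\Pi\chi(c_j)(u-c_j)_+$ has mean $g(u)$ and second moment $\Pi g(u)^2$. Hence $\mathbb Ew(u)=g(u)/R$ and $\mathbb Ew(u)^2=g(u)^2/R$.

As $(1-u^2)g(u)^2=ug(u)$, the integral in (6) has expectation $J/R$. Some realization attains at least this value. Keep a subset of its thresholds whose functions form a basis of their span in $L^2(\mu)$, and sort it. The resulting schedule is regular and satisfies $JV(c)\le R\le1+(1+\log\kappa)/(3k)$.

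*Part c, lower bound.* The product $JV(c)$ is unchanged when $\mu$ is multiplied by a constant. We may therefore use the unnormalized density $1/\max(u,\epsilon)$ on $[0,\bar\lambda]$, where $0<\epsilon<\bar\lambda$. Then

$$J\ge\int_\epsilon^{\bar\lambda}\frac{u\,du}{1-u^2}=\tfrac12\log\big(\kappa(1-\epsilon^2)\big).$$

The integrand in (6) never exceeds $u^2/(1-u^2)$, so $[0,\epsilon]$ contributes at most $\epsilon^2/(1-\epsilon^2)$. On $[\epsilon,\bar\lambda]$, the integrand times the density is at most $2w-2(1-u)w^2$, because $(1+u)/u\ge2$.

Any $w$ in the span vanishes below the smallest threshold and has at most $k$ affine pieces above it. By (T8),

$$1/V(c)\le3k/2+\epsilon^2/(1-\epsilon^2)$$

for every schedule. Letting $\epsilon\to0$ proves the bound. □

**Proof of Theorem 4.** All retained gains are at least $q$, so Theorem 1 applies. Let $k_m$ be the number of indexes kept through level $m$. Then

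$$\lambda-\rho^{(m)}(\lambda)=\sum_{j\le k_m}\hat a_jw_j(\lambda). \tag{A.4}$$

By the stopping rule and (T5), with probability tending to one,

$$\int s_{z_m}(a'\rho^{(m)})^2\,d\mu\le2q\quad\text{for all unit }a\text{ and all }m\le N.$$

We work on this event.

Put $\gamma=\tau z_N/2$, and let $\mathcal N$ be a finite $\gamma$-net of the unit sphere in $\mathbb R^r$. If $|\rho^{(m)}(\lambda)|>(1+\tau)z_m$, then $a'\rho^{(m)}(\lambda)>z_m+\gamma$ for some $a\in\mathcal N$. By Markov's inequality, the hypothesis of (T9) fails on a set of measure at most $2qN(\#\mathcal N)/\gamma^2$. This is at most $\tau$ when

$$q\le q_0(\tau,r)=\frac{\tau\gamma^2}{2N(\#\mathcal N)}.$$

For $z\in[0,1]$, let $z_{m(z)}$ be the nearest level, so that $|z-z_{m(z)}|\le\tau$. By (T9), $|\lambda-\rho^{(m(z))}-\Gamma_z|\le6\sqrt\tau$ outside the exceptional set. The same quantity is at most $3$ everywhere. Its $L^2(\mu)$ norm is therefore at most $7\sqrt\tau$.

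By (A.3), $w^*=\int\Gamma_z\,d\nu(z)$, where $\nu$ has a unit atom at zero and density $g''$ on $(0,\bar\lambda]$. The mass of $\nu$ is $g'(\bar\lambda)\le2\kappa^2$. Let $H$ be the $r\times k$ matrix whose $j$th column is $\nu\{z:k_{m(z)}\ge j\}\,\hat a_j$. Then $H$ is bounded, and (A.4) with Minkowski's inequality gives

$$\Big(\int|Hw_{\hat\theta}-w^*|^2\,d\mu\Big)^{1/2}\le14\kappa^2\sqrt\tau.$$

The same bound holds for $|W_{\hat\theta}H'-W^*|_n$ up to $o(1)$. Using $|w^*|\le\kappa$, $\|\Sigma_e\|\le K^2$ and Theorem 1,

$$\|H\hat A-J\|+\|H\hat BH'-W^{*\prime}\Sigma_eW^*/n\|\le C\sqrt\tau+o_p(1),$$

where $C$ depends only on $\kappa$ and $K$.

Since $J\succeq\Sigma_\Lambda$, for $\tau\le\tau_0$ the matrix $H\hat A$ has a bounded inverse with probability tending to one. In (5), choose $b=H'(\hat A'H')^{-1}x$, which makes the first term zero. With probability tending to one, after enlarging $C$,

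$$L\preceq(H\hat A)^{-1}H\hat BH'(\hat A'H')^{-1}\preceq V^{\rm W}+C\sqrt\tau\,I_r.\qquad\square$$

**Proof of Theorem 5.** The sample second moment matrix of $(1,F_t',e_t')'$ differs from $\operatorname{diag}(1,I_r,\Sigma_e)$ by $o_p(1)$ in operator norm. For the error block this is (T1). The cross blocks involving $e_t$ are $O_p(\sqrt{n/T})$, by their conditional second moments. The remaining blocks are covered by Assumption 1.

The eigenvalues of the population matrix are at least $1/\kappa$. Evaluating both quadratic forms at $(u_0,(\Lambda'u-\beta)',u')'$ therefore gives

$$\mathcal E=(1+o_p(1))\,|\hat Py-F\beta|_T^2.$$

By orthogonality and (2),

$$n|\hat Py-F\beta|_T^2=\beta'\hat\Sigma_F^{1/2}L\hat\Sigma_F^{1/2}\beta+n|\hat P\varepsilon|_T^2.$$

The projection $\hat P$ has bounded rank and is independent of $\varepsilon$, so the last term is $O_p(n/T)$. This proves the first claim. Direct minimization gives

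$$\min_{u_0,u}n\mathcal E=\beta'\big(n^{-1}I_r+\Lambda'\Sigma_e^{-1}\Lambda/n\big)^{-1}\beta\to\beta'J^{-1}\beta.\qquad\square$$

**Proof of Theorem 6.** Fix unit vectors $a_1,\dots,a_{j-1}$. Since $r\ge2$, there is a unit vector $a$ different from all the $\pm a_l$. For small $\epsilon>0$, every $\lambda$ near $(c+\epsilon)a$ satisfies $|a_l'\lambda|<c$ for all $l<j$, and also $a'\lambda>c$. Such points have $\rho_j(\lambda)=\lambda$, and they form a set of positive measure. Hence

$$\max_{|a|=1}\int s_c(a'\rho_j)^2\,d\mu>0.$$

This maximum is continuous in $(a_1,\dots,a_{j-1})$, so by compactness it has a positive minimum. Induction with (T5) gives the first claim.

The residual mean square is at most one and falls by at least $q$ at each step. Its logarithm therefore also falls by at least $q$ at each step, which eventually exceeds $p_{nT}$. □
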